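# Pinned shocks: The price of physics in function autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent generative models for physical fields, such as FunDiff, build the governing equation into the decoder of a function autoencoder. Their error bounds grow with the Lipschitz constant $L$ of that decoder. We ask how small $L$ can be when the encoder is 1-Lipschitz and every decoded field obeys the equation. Convex constraints cost nothing. For the Burgers equation with viscosity $\nu$, and finite-dimensional families of solutions with moving shocks, we prove that the optimal constant has order $\nu^{-1/4}$, however large the latent dimension. Below this threshold, the optimal Wasserstein error with a perfect latent sampler has order $L^{-2/3}$. Relaxing the equation helps very little. Below the threshold, a uniformly accurate decoder has worst-case PDE residual at least of order $1/\log L$, and this order is attained for sinusoidal data.

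## Introduction

A generative model for physical fields must reproduce a distribution of functions, and its samples should satisfy the equations behind the data. The FunDiff framework of Wang, Dou, Shan, Liu and Lu [1] separates these tasks. An encoder $\mathcal E$ maps functions to codes, a diffusion model learns the law $p$ of the codes, and a decoder $\mathcal D$ carries all of the physics. If the sampler has law $\hat p$, the generated law $\widehat P$ satisfies

$$W_1(P,\widehat P)\le \mathbb E_{f\sim P}\|f-\mathcal D\mathcal E f\|+\mathrm{Lip}(\mathcal D)\,W_1(p,\hat p).\tag{1}$$

The decoder should therefore be stable, and it should return a physical field for whatever code the sampler produces. The theory in [1] treats unconstrained decoders and does not examine whether the two demands conflict.

> *How large must the Lipschitz constant of an accurate decoder be if all of its outputs obey the governing equation?*

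Periodicity, incompressibility and mirror symmetry are free. They define closed convex sets, and projection onto such a set is 1-Lipschitz. Shocks alone are also harmless, since every compact subset of a Hilbert space admits arbitrarily accurate autoencoders with bounded Lipschitz constants [2]. The remaining constraint in [1] is the Burgers equation, imposed on whole space-time fields. Nonlinear constraints have been enforced by projection during sampling [3], and residual penalties have been observed to smooth and bias generated Burgers fields [4]. We know of no earlier bound on the stability that such a constraint costs.

Our contributions are three sharp rates. An exact and accurate decoder needs $L\gtrsim\nu^{-1/4}$, and this suffices, although the solver itself has Lipschitz constant of order $\nu^{-1/2}$. For smaller $L$, the best error is of order $L^{-2/3}$. If accuracy is kept and the equation is relaxed, the residual decays no faster than $1/\log L$.

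## Results

We first define constrained autoencoders and the data families. We then describe the geometry of the solution set, which explains the exponent $1/4$, and give the rates for hard and soft constraints.

### Physics-constrained function autoencoders

Let $\mathbb T=\mathbb R/\mathbb Z$ and $Q=\mathbb T\times(0,1)$, and let $\|\cdot\|$ be the norm of $L^2(Q)$. For a periodic potential $A$ with $|A''|\le K$, let $S_\nu A$ solve

$$u_t+uu_x=\nu u_{xx},\qquad u(\cdot,0)=A',$$

and let $S_0A$ be the entropy solution. Define

$$\operatorname{res}(v)=\|v_t+vv_x-\nu v_{xx}\|$$

if $v_t,v_{xx}\in L^2(Q)$, and $\operatorname{res}(v)=\infty$ otherwise. No initial condition is imposed on $v$.

**Definition 1.** An *$(L,r)$-autoencoder* is a pair $\mathcal E:L^2(Q)\to\mathbb R^D$, $\mathcal D:\mathbb R^D\to L^2(Q)$, with $D$ arbitrary, such that

$$\mathrm{Lip}(\mathcal E)\le1,\qquad \mathrm{Lip}(\mathcal D)\le L,\qquad \operatorname{res}(\mathcal D w)\le r\quad\text{for all }w.$$

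The first condition fixes the unit of length in the latent space.

A *simple shock* of $A$ is a point $(x,t)\in Q$ at which $y\mapsto A(y)+(x-y)^2/2t$ has exactly two minimizers $y_-<y_+$. To first order, adding $\psi$ to $A$ moves this shock in proportion to $\psi(y_+)-\psi(y_-)$. We assume that every change of parameter moves some shock.

**Assumption 1 (Moving shocks).** The map $z\mapsto A_z$ is injective and $C^1$ from $[0,1]^m$ to the mean-zero functions in $C(\mathbb T)$, with $|A_z''|\le K$. For each $z$, the vectors $\nabla_zA_z(y_+)-\nabla_zA_z(y_-)$, taken over the simple shocks of $A_z$, span $\mathbb R^m$.

Write $u_z=S_\nu A_z$, and let $P$ be the law of $u_z$ for uniform $z$. Throughout, Assumption 1 holds and $0<\nu\le\nu_0$. The number $\nu_0$ and all constants may depend on the family, but never on $\nu$, $L$ or $D$.

**Illustrative example 1: Translations.** Suppose $\operatorname{ess\,inf}A''<-1$, so that shocks form before time 1. Then $A_z=A(\cdot-z_0z)$ satisfies Assumption 1 for any $z_0>0$ below the minimal period. Indeed, three minimizers give a two-dimensional subdifferential of the convex function $(p,q)\mapsto\max_y(py-qy^2/2-A(y))$, which happens at only countably many points. So simple shocks exist, and $A'(y_-)\ne A'(y_+)$ at each of them. The *sine family* is the case $A_z'(x)=-\sin2\pi(x-z/2)$.

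**Illustrative example 2: Any number of parameters.** The sine potential $A$ has simple shocks at $(0,t_j)$ for any $m$ distinct times $t_j\in(1/2\pi,1)$, with nondegenerate minimizers $\pm y_j$. Choose smooth mean-zero $\psi_i$ with $\psi_i(y_j)-\psi_i(-y_j)=\delta_{ij}$. Then $A+\delta\sum_iz_i\psi_i$ satisfies Assumption 1 for small $\delta$.

### Geometry of the solution set

Let $\operatorname{len}(u,u')$ be the infimum of the $L^2(Q)$ lengths of paths of exact solutions from $u$ to $u'$.

**Theorem 2 (Chords and paths).**

(a) For every $A$ with $|A''|\le K$, we have $\operatorname{len}(S_\nu A,0)\le C(K)$.

(b) With $d=|z-z'|$,

$$\|u_z-u_{z'}\|\asymp\frac d{\sqrt{\nu+d}},\qquad \operatorname{len}(u_z,u_{z'})\asymp\min\Big\{1,\frac d{\sqrt\nu}\Big\}.$$

*Proof.* See Appendices S3.1 and S3.3. ∎

A shock can be slid at cost $d/\sqrt\nu$, or removed and regrown at bounded cost. The largest ratio of path to chord, which is Gromov's distortion [5], has order $\nu^{-1/4}$ and occurs at $d\asymp\sqrt\nu$.

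### Hard constraints

Without the equation, the family has an exact autoencoder with $L=O(1)$ (see Methods). With the equation, the distortion sets the optimal constant. We also allow input noise of size $\sigma$.

**Theorem 3 (Stability threshold).** There is $\varepsilon_0>0$ such that the following holds for $0\le\sigma\le1$.

(a) If an $(L,0)$-autoencoder satisfies $\|\mathcal D\mathcal Ef-u_z\|\le\varepsilon_0$ whenever $\|f-u_z\|\le\sigma$, then

$$L\gtrsim\nu^{-1/4}+\sigma\nu^{-1/2}.$$

(b) There is an $(L,0)$-autoencoder with $D=O(m)$ and $L\lesssim\nu^{-1/4}+\sigma\nu^{-1/2}$ such that $\|\mathcal D\mathcal Ef-u_z\|\le C\|f-u_z\|$ whenever $\|f-u_z\|\le\sigma$. In particular, it reconstructs the data exactly.

*Proof.* See Appendix S3.4. ∎

Below the threshold, the error cannot be uniformly small, but it can be small on average. Let $\widehat P=(\mathcal D\circ\mathcal E)_\sharp P$ be the law generated by a perfect latent sampler.

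**Theorem 4 (Generation below the threshold).** For $1\le L\le c\nu^{-1/4}$, with infima over all $(L,0)$-autoencoders,

$$\inf W_1(P,\widehat P)\asymp\inf\mathbb E_{f\sim P}\|f-\mathcal D\mathcal Ef\|\asymp L^{-2/3}.$$

Both infima vanish for $L\ge C\nu^{-1/4}$.

*Proof.* See Appendix S3.5. ∎

The optimal error thus drops from order $\nu^{1/6}$ to zero while $L$ changes by a constant factor.

The lower bound on the reconstruction term of (1) extends to any nonzero stationary Gaussian initial velocity with Lipschitz, mean-zero samples. This includes the field used in [1] with its constant mode removed. Such a law is a mixture of translation orbits, and with positive probability the orbit falls under Example 1. By countable subadditivity, the constants are uniform on a set of orbits of positive outer probability.

### Soft constraints

Fix $0<\varepsilon\le\varepsilon_0$. Let $r^*(L)$ be the infimum of $r$ over all $(L,r)$-autoencoders with $\sup_z\|\mathcal D\mathcal Eu_z-u_z\|\le\varepsilon$.

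**Theorem 5 (Logarithmic residual floor).** For $2\le L\le c\nu^{-1/4}$,

$$r^*(L)\gtrsim\frac1{\log L}.$$

For the sine family, $r^*(L)\le C_\varepsilon/\log L$ for all $L\ge C_\varepsilon$.

*Proof.* See Appendix S3.6. ∎

Unlike the exact constraint, a fixed residual tolerance can therefore allow a bounded Lipschitz constant as $\nu\to0$. That constant is exponential in $1/r$.

**Related work.** Known obstructions for generators and autoencoders come from separated modes [6] or from topology [7]. Here the data form a topological cube, and the obstruction comes from the equation. Donoho and Grimes [8] observed that a moving edge traces a path of infinite length in $L^2$. That observation concerns a prescribed path, whereas Theorem 2 optimizes over all paths of solutions.

Several ingredients of the proofs have classical sources. The operator (2) below is a mean–variance bound of Scarf's type [9]. Its effect on shocks is analogous to pruning a medial axis [10], or to slicing the dome over a planar domain [11]. Lemma S1 is in the spirit of Nessyahu and Tadmor [12], and Lemma S3 is a forced version of Oleinik's inequality [13]. The construction for Theorem 5 adapts Moser's logarithmic test functions [14], and it moves a shock as a dislocation moves a crystal plane.

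## Discussion

Placing the physics in the decoder makes it independent of the sampler. For convex constraints this costs nothing. For the Burgers equation it costs a fourth root of the Reynolds number in stability, or a square root if noise of fixed size must be tolerated.

These are limits on Lipschitz maps. A discontinuous nearest-solution decoder avoids them. They also do not contradict the experiments of [1], which penalize the residual on average over training samples, and we have not tracked constants at any particular viscosity.

Two questions remain open. Our upper bounds on $L$ require Assumption 1, so for a whole RKHS ball containing such a family we have only lower bounds. The matching construction in Theorem 5 is proved only for the sine family.

## Methods

**Retracting the shocks.** For $h\in\mathbb R$, define

$$A^h(y)=\inf\{\mathbb EA(y+hX):\ \mathbb EX=0,\ \mathbb EX^2\le1\}.\tag{2}$$

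As $h$ runs from $0$ to $1/2$, this deforms $A$ into a constant. We show that $\partial_hA^h$ takes equal values at the two minimizers of every shock. The shocks therefore shrink without moving, and the path $S_\nu A^h$ has bounded speed.

**Encoder.** Put $\omega(d)=d/\sqrt{\nu+d}$. By Assouad's theorem [15], $[0,1]$ with the metric $|z-z'|^{1/2}$ has a bi-Lipschitz embedding into a Euclidean space. Interpolate this embedding linearly on a grid of mesh comparable to $\nu$. The increments are then $\lesssim\omega(d)$ for all $d$, and $\gtrsim\omega(d)$ for $d\ge C_1\nu$. Appending $\sqrt\nu\,e^{iz/(C_1\nu)}$ gives the lower bound for smaller $d$.

Apply this map to each coordinate of $z$ and rescale. By Theorem 2(b), we obtain $\Gamma:[0,1]^m\to\mathbb R^D$ with $D=O(m)$ and

$$c\,\omega(|z-z'|)\le|\Gamma(z)-\Gamma(z')|\le\|u_z-u_{z'}\|.\tag{3}$$

Let $\mathcal E$ be a 1-Lipschitz extension of $u_z\mapsto\Gamma(z)$. Extending the inverse map gives an exact unconstrained decoder with $L=O(1)$.

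**Decoder.** By (3), we can choose $\psi(s)=C_2(\sqrt\nu\,s+s^2)$ so that $|z-z'|\le\frac12\psi(|\Gamma(z)-\Gamma(z')|)$. With $R=\nu^{1/4}+\sigma$, set

$$\hat z_i(w)=\min_z\big[z_i+\psi(|w-\Gamma(z)|)\big],\qquad h(w)=\min\Big\{\frac12,\Big(\frac{\operatorname{dist}(w,\operatorname{im}\Gamma)}R-1\Big)_+\Big\}.$$

Clip each $\hat z_i$ to $[0,1]$ and define

$$\mathcal D(w)=S_\nu A_{\hat z(w)}^{h(w)}.\tag{4}$$

Near the data codes, this decoder reads off the parameter and solves the equation. Farther away, it retracts the shocks and returns zero.

## S1 Notations

We write $u_z^0=S_0A_z$, $\mathcal M=\{u_z:z\in[0,1]^m\}$ and $\mathcal T=\mathcal D\circ\mathcal E$. The norm $\|\cdot\|_p$ is taken in $x$ at a fixed time. The difference quotient is $D_\ell V(x)=(V(x+\ell)-V(x))/\ell$. For an interval $J$, the concentric interval $k$ times as long is $kJ$.

## S2 Preliminaries

We use Kirszbraun's theorem [16]: a Lipschitz map from a subset of one Hilbert space into another extends with the same constant. We also use the Gagliardo–Nirenberg inequality [17] on $\mathbb T$,

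$$\|g'\|_{9/5}\le C\|g\|_9^{1/2}\|g''\|_1^{1/2}+C\|g\|_9,$$

where $g''$ may be a measure, by mollification.

Put $H(y)=A(y)+(x-y)^2/2t$. Hopf's formulas [18] give $S_0A=U^0_x$ and $S_\nu A=U^\nu_x$, where

$$U^0=\min_yH,\qquad U^\nu=-2\nu\log\int_{\mathbb R} e^{-H/2\nu}\frac{dy}{\sqrt{4\pi\nu t}}.$$

For $\nu\ge0$, these potentials solve $U_t+U_x^2/2=\nu U_{xx}$ and are 1-Lipschitz in $A$ for the supremum norm. They satisfy $|U_x|\le K$ and $U_{xx}\le K$, so $\|U_{xx}\|_1\le2K$. Let $\mu=\mu_{x,t}$ be the probability measure proportional to $e^{-H/2\nu}dy$, and put $G=H-U^0\ge0$.

**Lemma S1.** Let $|A''|,|B''|\le K$ and $0<\nu\le1$.

(a) $\|S_\nu A-S_\nu B\|\le C\omega(\|A-B\|_\infty)$.

(b) At each time, $\|\mathbb E_\mu G\|_9\le C\nu$ and $\|S_\nu A-S_0A\|_{9/5}\le C\sqrt\nu$. In particular, $\|S_\nu A-S_0A\|\to0$ uniformly in $A$.

*Proof.* (a) Put $\delta=\|A-B\|_\infty$. The difference $W$ of the potentials satisfies $|W|\le\delta$ and $W_t+bW_x=\nu W_{xx}$ with $b_x\le K$. Multiplying by $W$ gives $2\nu\|W_x\|^2\le(1+K)\delta^2$. Also $\|W_x\|_2^2\le\delta\|W_{xx}\|_1\le4K\delta$.

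(b) Differentiating Hopf's formula gives

$$\rho:=\frac{\operatorname{Var}_\mu(y)}{2\nu t}=1-tU^\nu_{xx},\qquad\text{so}\qquad\int_{\mathbb T}\rho\,dx=1.$$

Put $\zeta=(U^0-U^\nu)/2\nu$. Since $H''\le K+1/t$, we have $\zeta\ge-\frac12\log(1+K)$. The entropy of $\mu$ is at most that of a Gaussian with the same variance, which reads

$$\mathbb E_\mu G/2\nu+\zeta\le\tfrac12\log(e\rho).$$

Hence $\mathbb E_\mu G+|U^\nu-U^0|\le C\nu(1+\log_+\rho)$. The right side has $L^9$ norm at most $C\nu$. Apply Gagliardo–Nirenberg to $U^\nu-U^0$. ∎

## S3 Theoretical proofs

### S3.1 Retracting the shocks

The following lemma proves Theorem 2(a).

**Lemma S2.** If $|A''|\le K$, then $A^0=A$, $A^{1/2}$ is constant, and $|(A^h)''|\le K$. Moreover,

$$\|A^h-B^h\|_\infty\le\|A-B\|_\infty,\qquad\|S_\nu A^h-S_\nu A^{h'}\|\le C(K)|h-h'|.$$

*Proof.* The contraction property and $A^0=A$ are immediate. Each $y$ is the mean of a law on two minimizers of $A$ at distance 1. This law has variance at most $1/4$, so $A^{1/2}=\min A$.

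**Step 1: Regularity in $(y,h)$.** Each function $\mathbb EA(y+hX)$ has Hessian at most $KI$, and so does the infimum. For a lower bound, put

$$\Psi(y,q)=\inf\{\mathbb EA(Y):\mathbb EY=y,\ \mathbb EY^2\le q\},\qquad q\ge y^2.$$

Mixing laws shows that $\Psi$ is convex. Taylor's formula gives $\Psi(y,q)\ge A(y)-K(q-y^2)/2$, with equality at $q=y^2$. Hence $\Psi+Kq/2$ is nondecreasing in $q$. Substituting $q=y^2+h^2$ shows that $A^h(y)+K(y^2+h^2)/2$ is convex. The Hessian of $A^h(y)$ therefore lies between $-KI$ and $KI$.

**Step 2: The shocks do not move.** Fix $(x,t)$, and let $U^{0,h}$ be the inviscid potential with data $A^h$. With $H$ formed from $A$, we claim that

$$U^{0,h}+\frac{h^2}{2t}=\inf_{\operatorname{Var}Y=h^2}\mathbb EH(Y)=\inf_{\operatorname{Var}Y\ge h^2}\mathbb EH(Y).$$

For the first equality, note that $A$ is bounded. Mixing in two distant symmetric atoms of small mass raises the variance to $h^2$, preserves the mean, and changes $\mathbb EA(Y)$ arbitrarily little. For the second, mix with an atom at a minimizer of $H$ until the variance equals $h^2$.

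Variance is concave in the law, so the last infimum is convex in $h^2$. Also $U^{0,h}\ge U^{0,0}-Kh^2/2$. Thus $U^{0,h}+Kh^2/2$ is convex and nondecreasing in $h^2$, and hence convex in $h\in\mathbb R$. Together with Step 1, this gives $|\partial_h^2U^{0,h}|\le K$.

From now on, form $G$ and $\mu$ from $A^h$. Put $g=\partial_hA^h$ and $\overline W=\partial_hU^{0,h}$. Since $G\ge0$ for all $h$ and $\partial_h^2G\le2K$,

$$\big(g(y)-\overline W(x,t)\big)^2=(\partial_hG)^2\le4KG.\tag{S1}$$

In particular, $\overline W(x,t)=g(y)$ at every minimizer $y$.

**Step 3: The inviscid speed lies in $L^3$.** At a fixed time, let $y(x)$ be a minimizer. It is nondecreasing in $x$. Let $\rho_0$ be its almost everywhere derivative. Adding the excess $G$ of $y(x')$ at $x$ to that of $y(x)$ at $x'$, we obtain from (S1)

$$\big(\overline W(x')-\overline W(x)\big)^2\le4K(x'-x)\big(y(x')-y(x)\big)/t.$$

So $\overline W$ is absolutely continuous in $x$, with $\overline W_x^2\le4K\rho_0/t$. For $t\le1/2K$ we also have $\rho_0\le2$ and $|\overline W_x|\le K\rho_0$. Thus $\overline W_x^2\le C\rho_0$ at all times.

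From $x=y+t(A^h)'(y)$, we get $\rho_0=(1+t(A^h)''(y))^{-1}$ almost everywhere on $\{\rho_0>0\}$. Changing variables gives

$$\iint_Q\rho_0^{3/2}\le\int_{\mathbb T}\int_{\{t\in(0,1):\,1+t(A^h)''>0\}}\frac{dt\,dy}{\sqrt{1+t(A^h)''(y)}}\le2.$$

Hence $\|\overline W_x\|_{L^3(Q)}\le C$, uniformly in $h$.

Take difference quotients in $h$ of $U_t+U_x^2/2=0$. The quotients of $U^{0,h}$ converge uniformly, and their $x$-derivatives converge weakly in $L^3$. The velocities converge strongly in $L^2$. Therefore $\overline W_t+u^0\overline W_x=0$, where $u^0=S_0A^h$. In particular, $\overline W\in H^1(Q)$.

**Step 4: Adding viscosity.** Let $u=S_\nu A^h$. The $h$-derivative of its potential is $W=\mathbb E_\mu g$, which solves $W_t+uW_x=\nu W_{xx}$. Put $Z=W-\overline W$. By (S1) and Lemma S1(b), $\|Z\|_9\le C\sqrt\nu$ at every time. Moreover,

$$Z_t+uZ_x=\nu W_{xx}+(u^0-u)\overline W_x.$$

Multiply by $Z$ and integrate. Using $u_x\le K$ and Hölder's inequality with $\frac59+\frac13+\frac19=1$, we get

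$$\nu\iint_QW_x(W_x-\overline W_x)\le C\nu+\int_0^1\|u^0-u\|_{9/5}\|\overline W_x\|_3\|Z\|_9\,dt\le C\nu.$$

Thus $\|\partial_hS_\nu A^h\|=\|W_x\|\le C$. ∎

### S3.2 Shocks of approximate solutions

We show that a residual of size $\kappa/\log(1/\lambda)$ cannot spread a shock over a width much larger than $\lambda\ge\nu$.

**Lemma S3.** Let $\lambda\le\ell\le\ell_0\le1/4$, $0<\kappa\le1$ and $r=\kappa/\log(1/\lambda)$. Let $F$ be smooth and periodic, with $\|F_x\|\le2r$. Let $\phi$ be the bounded solution of

$$\phi_t=\nu\phi_{xx}-F\phi/2\nu$$

on $\mathbb R\times(s,1]$ with nonnegative, nonzero initial data, and put $V=-2\nu\log\phi$. If $t-s\ge\theta_0$, there is $\ell'\in(\ell_0/2,\ell_0]$ such that, at time $t$,

$$D_{\ell'}V(x)-\Sigma\le D_\ell V(x)\le D_{\ell'}V(x+\ell-\ell')+\Sigma,\qquad\Sigma=2\ell_0/\theta_0+C\sqrt\kappa.$$

*Proof.* Put $g(t)=\|F_x(\cdot,t)\|_2$. For $\theta\le\theta_0$ and $X_\tau=x+\sqrt{2\nu}B_\tau$, the Feynman–Kac formula reads

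$$\phi(x,t)=\mathbb E\Big[\phi(X_\theta,t-\theta)\exp\Big(-\frac1{2\nu}\int_0^\theta F(X_\tau,t-\tau)\,d\tau\Big)\Big].$$

By the Cameron–Martin formula, $\phi(x\pm a,t)$ is the same expectation along the paths $X_\tau\pm a(1-\tau/\theta)$, with the extra factor

$$\exp\Big(\pm\frac{aB_\theta}{\sqrt{2\nu}\,\theta}-\frac{a^2}{4\nu\theta}\Big).$$

For $a\le1$, this shift changes $F$ by at most $\sqrt a\,g$. Applying Cauchy–Schwarz to the two expectations gives

$$\frac{V(x+a)+V(x-a)-2V(x)}a\le\frac a\theta+\frac2{\sqrt a}\int_{t-\theta}^tg=:e(a).$$

Choose $\theta=\min\{\theta_0,a/r\}$, and sum over $a=\ell,2\ell,\dots,\ell'$. The terms with $a\ge r\theta_0$ contribute at most $2\ell_0/\theta_0+C\sqrt r$.

There are at most $N=\log_2(1/\lambda)$ other terms. They equal $r+2r^{-1/2}b_j$, where $b_j=\theta_j^{-1/2}\int_{t-\theta_j}^tg$ and the $\theta_j$ have ratio 2. Hardy's inequality gives $\sum_jb_j^2\le C\int g^2\le Cr^2$. These terms therefore contribute at most $Nr+C\sqrt{Nr}\le C\sqrt\kappa$.

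Finally, sum over scales the inequalities

$$D_{2a}V(x)\le D_aV(x)+e(a)/2,\qquad D_aV(x'-a)\le D_{2a}V(x'-2a)+e(a)/2,$$

with $x'=x+\ell$. ∎

**Lemma S4 (Reading the shock positions).** For each $z_*$ there are $\varepsilon_*,\kappa,\lambda_*,C>0$ with the following property. For $\nu\le\lambda\le\lambda_*$, let

$$\mathcal N=\{v:\|v-u^0_{z_*}\|\le2\varepsilon_*,\ \operatorname{res}(v)\le\kappa/\log(1/\lambda)\}.$$

There is a map $\Xi:\mathcal N\to\mathbb R^m$ such that, for $v,v',u_z,u_{z'}\in\mathcal N$,

(i) $|\Xi(v)-\Xi(v')|\le C(\lambda+\|v-v'\|^2)$;

(ii) $|z-z'|\le C|\Xi(u_z)-\Xi(u_{z'})|$;

(iii) $\omega(|z-z'|)\le C\|u_z-u_{z'}\|$.

*Proof.* **Step 1: Localization.** Choose $m$ simple shocks of $A_{z_*}$ whose vectors in Assumption 1 form a basis. Each gives one coordinate of $\Xi$. Consider one of them, $(x_*,t_*)$, with minimizers $y_\pm$, midpoint $y_*$ and states $u_\pm=(x_*-y_\pm)/t_*$. Note that $u_->u_+$. Let $U_\pm$ be the minimum of $H$ over the half-line $\pm(y-y_*)\ge0$.

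Fix a small $\eta>0$. Each restricted minimizer is unique at $(x_*,t_*)$. Hence there are an arbitrarily short interval $J$ centered at $x_*$, and a compact interval $I$ around $t_*$, with two properties:

- the $x$-difference quotients of $U_\pm$ on $5J\times I$ are within $\eta$ of $u_\pm$;
- for $t\in I$, the function $U_--U_+$ is negative at the left end of $J$ and positive at the right end.

Put $\ell_0=|J|$ and $\theta_0=t_*/2$. Take $\ell_0$ and $\kappa$ so small that $\Sigma\le\eta$ in Lemma S3. Below, $o(1)$ denotes a quantity tending to zero with $\varepsilon_*$ and $\lambda_*$, uniformly on $\mathcal N$.

**Step 2: Every $v\in\mathcal N$ has a thin shock.** Let $\bar v(x,t)$ be the average of $v(\cdot,t)$ over $[x,x+\lambda]$. We claim that there is a measurable $\xi_v:I\to2J$ such that

$$|\bar v(x,t)-u_\pm|\le5\eta\quad\text{if }x\in2J\text{ and }\pm(x-\xi_v(t))\ge C\lambda.\tag{S2}$$

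We first make two reductions. Put $r=\kappa/\log(1/\lambda)$. The function $v$ is a uniform limit of smooth functions with residual at most $2r$. Its spatial mean $M(t)$ is uniformly $o(1)$, since both $M$ and $M'$ are $o(1)$ in $L^2$. The change

$$v\mapsto v\Big(x+\int_0^tM,\,t\Big)-M(t)$$

does not increase the residual, and keeps $v$ within $o(1)$ of $u^0_{z_*}$. It therefore suffices to treat smooth mean-zero $v$, and to prove (S2) on $3J$, with $\xi_v\in J$ and error $4\eta$.

There is a time $s=o(1)$ at which the mean-zero primitive of $v$ is uniformly within $o(1)$ of $A_{z_*}$. Continue it to a primitive $V$ for which

$$F=V_t+V_x^2/2-\nu V_{xx}$$

has zero spatial mean. Then $\|F_x\|\le2r$ and $\int\|F\|_\infty dt\le2r$.

The function $e^{-V/2\nu}$ solves the linear equation of Lemma S3. Splitting its value at time $s$ at the point $y_*$ gives

$$e^{-V/2\nu}=e^{-V_-/2\nu}+e^{-V_+/2\nu},$$

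where both summands solve that equation. By the Feynman–Kac formula and Laplace's principle, $V_\pm=U_\pm+o(1)$ on $5J\times I$. Lemma S3 then yields

$$|D_\ell V_\pm-u_\pm|\le3\eta\quad\text{on }3J\times I,\qquad\lambda\le\ell\le\ell_0.$$

Let $\xi_v(t)$ be the smallest zero in $J$ of $\Delta=V_--V_+$. For $|x-\xi_v|\ge\lambda$, the function $\Delta$ has the sign of $x-\xi_v$ and $|\Delta|\ge c|x-\xi_v|$. Also,

$$0\le\min\{V_-,V_+\}-V\le2\nu e^{-|\Delta|/2\nu}.$$

Since $\bar v=D_\lambda V$ and $\nu\le\lambda$, the claim follows.

**Step 3: Proof of (i).** Between $\xi_v(t)$ and $\xi_{v'}(t)$, apart from a set of length $C\lambda$, the averages $\bar v$ and $\bar v'$ differ by at least $(u_--u_+)/2$. Averaging contracts $L^2$, so

$$|\xi_v(t)-\xi_{v'}(t)|\le C\big(\lambda+\|v(t)-v'(t)\|_2^2\big).$$

Define the corresponding coordinate of $\Xi(v)$ as the average of $\xi_v$ over $I$.

**Step 4: Proof of (ii) and (iii).** By injectivity, compactness and Lemma S1, $u_z\in\mathcal N$ implies $|z-z_*|=o(1)$. For all $z$ in a small ball around $z_*$, carry out Step 2 for $u_z$ with $s=0$ and $F=0$. Write $\xi_z$ for the resulting curve.

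Let $\mathbb E_\pm$ denote expectation under $\mu$ conditioned on the two half-lines. Then

$$\Delta_x=(\mathbb E_+y-\mathbb E_-y)/t,\qquad\nabla_z\Delta=\mathbb E_-\nabla_zA_z-\mathbb E_+\nabla_zA_z.$$

As $(x,t,z,\nu)\to(x_*,t_*,z_*,0)$, these conditional laws concentrate at $y_\pm$, with convergence of first moments. We may thus assume that $J$ and $I$ were chosen so that

$$\nabla_z\xi_z(t)=\frac{\nabla_zA_{z_*}(y_+)-\nabla_zA_{z_*}(y_-)}{u_--u_+}+O(\eta).$$

The Jacobian of $z\mapsto\Xi(u_z)$ is then within $O(\eta)$ of a fixed invertible matrix. This gives (ii).

For (iii), put $d=|z'-z|$ and $b_\pm=\nabla_zA_{z_*}(y_\pm)\cdot(z'-z)$. One of the $m$ shocks has $|b_+-b_-|\ge cd$. The difference $W$ of the two viscous potentials is the average of $\mathbb E_\mu\nabla_zA\cdot(z'-z)$ along the parameter segment.

Along this segment, $\xi$ moves by at most $Cd$, and $\mu$ gives the left half-line mass $(1+e^{\Delta/2\nu})^{-1}$. Hence, for large $C'$,

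$$W\big(\xi_z(t)\pm C'(\nu+d),t\big)=b_\pm+O(\eta d).$$

Cauchy–Schwarz gives $\|W_x\|_2^2\ge cd^2/(\nu+d)$ for all $t\in I$. ∎

**Lemma S5 (Pinning).** There are $\varepsilon_0,\kappa,\lambda_0,C>0$ with the following property. Let $\nu\le\lambda\le\lambda_0$. Suppose a path of length $\Lambda$ from $v$ to $v'$ stays within $2\varepsilon_0$ of $\mathcal M$ and has residual at most $\kappa/\log(1/\lambda)$. Then, for all $z,z'$,

$$|z-z'|\le C\big(\Lambda\sqrt\lambda+\lambda+\|v-u_z\|^2+\|v'-u_{z'}\|^2\big).\tag{S3}$$

*Proof.* Suppose first that the path, $u_z$ and $u_{z'}$ lie in one set $\mathcal N$. Cut the path into at most $1+\Lambda/\sqrt\lambda$ pieces of length at most $\sqrt\lambda$. Then (i) and (ii) give (S3).

In general, cover the cube by finitely many sets $\{z:\|u_z^0-u^0_{z_*}\|<\varepsilon_*/4\}$. For small $\lambda_0$, each $z$ then satisfies $\|u_z-u^0_{z_*}\|\le\varepsilon_*/2$ for one of these centers. Let $B$ be the bracket in (S3). We may assume that $B$ is below a small constant, so the path starts within $3\varepsilon_*/4$ of $u^0_{z_*}$.

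Suppose it first reaches distance $\varepsilon_*$ at $v''$, and choose $z''$ with $\|v''-u_{z''}\|\le2\varepsilon_0$. The first case gives $|z-z''|\le C(B+\varepsilon_0^2)$. By Lemma S1(a),

$$\varepsilon_*\le\varepsilon_*/2+2\varepsilon_0+C(B+\varepsilon_0^2)^{1/2}.$$

This is false for small $B$ and $\varepsilon_0$. So the first case applies to the whole path. ∎

### S3.3 Proof of Theorem 2(b)

The upper bound on chords is Lemma S1(a). If $\|u_z-u_{z'}\|$ is below a fixed constant, both functions lie in one set $\mathcal N$ of the finite cover, and Lemma S4(iii) gives the lower bound. Otherwise the lower bound is trivial.

The parameter segment gives a path of length at most $Cd/\sqrt\nu$. The two retractions to zero give a path of length at most $C$.

Conversely, consider a path of exact solutions of length $\Lambda\le2\varepsilon_0$. Lemma S5 with $\lambda=\nu$ gives $d\le C(\Lambda\sqrt\nu+\nu)$. Hence $\Lambda\gtrsim d/\sqrt\nu$ when $d\ge2C\nu$. For smaller $d$, use the chord bound. ∎

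### S3.4 Proof of Theorem 3

**Step 1: Lower bound.** For later use, we allow residual $\kappa/\log(1/\lambda)$, where $\nu\le\lambda\le\lambda_0$. We may assume $L\ge1$. Put $\sigma'=\sigma+\varepsilon_0/L$. Then $\mathcal T$ maps the $\sigma'$-neighborhood of $\mathcal M$ into its $2\varepsilon_0$-neighborhood.

Take $N=\lceil C/\sigma'^2\rceil$. The polygon in $L^2(Q)$ with vertices $u_{je_1/N}$, $0\le j\le N$, has edges of length at most $\sigma'$ and total length at most $C/\sigma'$. Applying Lemma S5 to its image gives

$$1\le C\big(L\sqrt\lambda/\sigma'+\lambda+\varepsilon_0^2\big).$$

This constant is unchanged when $\varepsilon_0$ and $\lambda_0$ decrease, so we may absorb the last two terms. Therefore

$$L\sqrt\lambda\ge c(\sigma+\varepsilon_0/L).\tag{S4}$$

Taking $\lambda=\nu$ proves (a).

**Step 2: Upper bound.** Every output of the decoder (4) is an exact solution. Let $s_0=|w-\Gamma(z^0)|$. Let $z$ attain the minimum defining $\hat z_i(w)$, and put $s=|w-\Gamma(z)|$. Then

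$$\psi(s)\le\psi(s_0)+\tfrac12\psi(s+s_0),$$

which forces $s\le10s_0$. It follows that $|\hat z(w)-z^0|\le C\psi(s_0)$. It also follows that $\hat z$ is locally $CR$-Lipschitz within distance $2R$ of $\operatorname{im}\Gamma$.

Beyond distance $3R/2$, the decoder vanishes. Lemmas S1(a) and S2 thus bound its local, and hence its global, Lipschitz constant by

$$C\big(R/\sqrt\nu+1/R\big)\lesssim\nu^{-1/4}+\sigma\nu^{-1/2}.$$

If $\|f-u_z\|=a\le\sigma$, then $h(\mathcal Ef)=0$. The reconstruction error is at most $C\omega(C\psi(a))\le Ca$. ∎

### S3.5 Proof of Theorem 4

The Wasserstein error is at most the mean reconstruction error. We bound the first from below and the second from above. Divide $[0,1]^m$ into cubes of side $\delta=1/\lceil L^{4/3}\rceil$.

**Step 1: Upper bound.** For bounded $L$, the zero decoder suffices. Otherwise put $\eta=C_3L^{-2}\ge\nu$, and remove from each cube a boundary layer of width $\eta$. By (3), the images of the remaining cores under $\Gamma$ are separated by $2R$, where $R\asymp\sqrt\eta$.

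If $w$ is at distance $hR\le R/2$ from the image of the core with center $z^0$, set $\mathcal D(w)=S_\nu A_{z^0}^h$. Elsewhere set $\mathcal D(w)=0$. By Lemma S2, $\mathrm{Lip}(\mathcal D)\le C/R\le L$ when $C_3$ is large. The mean error is at most

$$C\big(\sqrt\delta+\eta/\delta\big)\le CL^{-2/3}.$$

**Step 2: Most outputs from one cube are joined by short paths.** Suppose $e=W_1(P,\widehat P)\le c_1L^{-2/3}$. Call $z$ bad if $\operatorname{dist}(\mathcal Tu_z,\mathcal M)>\varepsilon_0$. The bad set has measure at most $e/\varepsilon_0$.

Choose a cube uniformly, and then two independent uniform points in it. Divide the segment between them into $N=\lceil C\delta L^2\rceil\lesssim L^{2/3}$ equal parts. Each vertex has density at most $2^m$. So, for small $c_1$, no vertex is bad with probability at least $3/4$.

The solutions at consecutive vertices are within $\varepsilon_0/L$ of each other. When no vertex is bad, $\mathcal T$ maps their polygon to a path of length at most $N\varepsilon_0$ that stays within $2\varepsilon_0$ of $\mathcal M$.

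By Fubini's theorem, we can fix one endpoint in each cube. This gives a set $\mathcal G$ of measure at least $3/4$ such that the outputs at any two of its points in the same cube are joined by such a path, of length at most $2N\varepsilon_0$.

**Step 3: A volume count.** Take a coupling of two uniform parameters $z,\tilde z$ with $\mathbb E\|\mathcal Tu_z-u_{\tilde z}\|=e$. With probability at least $1/2$, both $z\in\mathcal G$ and $\|\mathcal Tu_z-u_{\tilde z}\|\le4e$.

By Lemma S5, the values of $\tilde z$ arising in this way from one cube form a set of diameter at most

$$C(N\sqrt\nu+e^2)\le C\delta\,(L^2\sqrt\nu+c_1^2).$$

The union of these $\delta^{-m}$ sets has outer measure at most $C(L^2\sqrt\nu+c_1^2)^m$. This is below $1/2$ when $c_1$ and $L\nu^{1/4}$ are small, which contradicts the uniformity of $\tilde z$.

The last assertion of the theorem is Theorem 3(b) with $\sigma=0$. ∎

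### S3.6 Proof of Theorem 5

For the lower bound, take $\lambda=c_1L^{-4}$ with $c_1\le\lambda_0$ small. Then $\lambda\ge\nu$ in the stated range, and (S4) with $\sigma=0$ fails. Hence $r>\kappa/\log(1/\lambda)$.

For the upper bound, we open a tiny gap in the shock and move the gap along it. Each passage shifts the shock slightly. Constants may now depend on $\varepsilon$, and $n$ is a large parameter.

**Step 1: A smooth background.** Let $u^0$ be the entropy solution with data $-\sin2\pi x$. By the method of characteristics, it is smooth for $0<x<1$, odd about $x=1/2$, and negative on $(0,1/2)$. For small $b>0$, set

$$\alpha(x,t)=-\frac{u^0\big(b+(1-2b)x,\,t\big)}{1-2b}.$$

This function is smooth on a closed neighborhood of $[0,1]^2$ and solves $\alpha_t-\alpha\alpha_x=0$. Fix $b$ so that $\|\alpha+u^0\|\le\varepsilon/4$, and let $\bar\alpha=\max\alpha$.

**Step 2: A gap with residual $C/n$.** For $(x,t)\ne(0,0)$, define $\beta$ by

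$$n^2(x+\beta t)^2+t^2=\varrho^2,\qquad\varrho=e^{n(\beta-\bar\alpha-1)}.$$

The $\beta$-derivative of half the logarithm of the left side has absolute value at most $n/2$. So $\beta$ is unique and smooth. Implicit differentiation gives

$$|\beta_t-\beta\beta_x|\le\frac{2|t|}{n\varrho^2}\le\frac2{n\varrho}.$$

The sublevel sets of $\beta$ are ellipses of area $\pi\varrho^2/n$. Therefore

$$\iint_{\{0\le\beta\le\bar\alpha\}}(\beta_t-\beta\beta_x)^2\le\int_0^{\bar\alpha}\frac4{n^2\varrho^2}\,2\pi\varrho^2\,d\beta=\frac{8\pi\bar\alpha}{n^2}.$$

For $\tau\in[-1,2]$ and small $\nu$, consider

$$\min\big\{\alpha(x,t),\ \max\{\beta(x,t-\tau),\nu^{1/3}\}\big\}.$$

This function is $e^{Cn}$-Lipschitz in $(x,t,\tau)$. It differs from $\alpha$ only within $Ce^{-n}$ of $(0,\tau)$.

Mollify it in $(x,t)$ with a radial kernel at scale $e^{-C'n}$, and call the result $\alpha_\tau$. The commutator in the quadratic term is at most a constant times $e^{(2C-C')n}$. For large $C'$, there are thus $M=e^{O(n)}$ and $T=e^{-O(n)}$ such that:

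- $\|\partial_t\alpha_\tau-\alpha_\tau\partial_x\alpha_\tau\|\le C/n$;
- the derivatives of $\alpha_\tau$ of order at most two in $(x,t)$, and $\partial_\tau\alpha_\tau$, are bounded by $M$;
- $a(t):=\alpha_\tau(0,t)\ge\nu^{1/3}$, with equality for $|t-\tau|\le T$.

If $\nu^{1/3}>1/(nM)$, Theorem 3(b) already gives an exact autoencoder with $L\le e^{Cn}$. So assume $\nu^{1/3}\le1/(nM)$.

**Step 3: Inserting the viscous layer.** Put $q=a\big(1-\tanh(ax/2\nu)\big)$. Let $\chi$ be a smooth cutoff equal to 1 near 0 and to 0 beyond $1/4$. Define

$$w_\tau=-\alpha_\tau+\chi q\quad\text{on }[0,1/2].$$

It vanishes at both ends, so its odd periodic extension is $C^1$ in $x$ with bounded second derivative. We have

$$-aq+q^2/2-\nu q_x=0,\qquad|q|+|xq_x|+|\nu q_x|+|\partial_aq|\le Ce^{-ax/2\nu},\qquad|\alpha_\tau-a|\le Mx.$$

Hence the Burgers residual of $w_\tau$ differs from $-(\partial_t\alpha_\tau-\alpha_\tau\partial_x\alpha_\tau)$ by at most $CM(\nu+e^{-ax/2\nu})$. Since $a\ge\nu^{1/3}$,

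$$\operatorname{res}(w_\tau)\le C/n+CM\nu^{1/3}\le C/n.$$

Also $|\partial_\tau w_\tau|\le CM$. For $|t-\tau|\le T$,

$$\|\partial_xw_\tau\|_2\le CM+C\sqrt{a^3/\nu}\le CM.$$

**Step 4: Moving the shock.** Let $\vartheta$ increase smoothly from 0 on $(-\infty,-1]$ to 1 on $[1,\infty)$. With $\ell=T/(nM)$, set

$$v_\tau(x,t)=w_\tau\Big(x-\ell\,\vartheta\Big(\frac{\tau-t}T\Big),\,t\Big).$$

The shift varies only during the gap $|t-\tau|\le T$. Therefore $\operatorname{res}(v_\tau)\le C/n$ and $\|\partial_\tau v_\tau\|\le CM$. At $\tau=-1$ and $\tau=2$ the gap lies outside $Q$, so $v_2=v_{-1}(\cdot-\ell,\cdot)$.

For $z\in[0,1]$, write $z/2=(k+s)\ell$ with $k$ an integer and $0\le s<1$. Define

$$\mathcal D(z)=v_{3s-1}(\cdot-k\ell,\cdot).$$

This map is $e^{Cn}$-Lipschitz and has residual at most $C/n$. For large $n$, Step 1 and Lemma S1(b) give $\|\mathcal D(z)-u_z\|\le\varepsilon$.

By Theorem 2(b), $u_z\mapsto z$ is $C$-Lipschitz. Extend it, clip it to $[0,1]$, and rescale the latent line. This gives an $(e^{Cn},C/n)$-autoencoder with uniform error at most $\varepsilon$. Taking $n=(\log L)/C$ completes the proof. ∎
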